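# A dichotomy for multi-state polytopes with finite-state operating rules and a ramp limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A system moves among ordered states $0,\dots,n$ during $T$ time steps, and level $i$ is on whenever the state is at least $i$. The no-spike polytope arises when every level obeys min-up/min-down constraints. We replace these constraints by arbitrary deterministic finite automata from a fixed finite family, and study the convex hull in the on/off, start-up and automaton arc variables. Under any fixed finite ramp limit, there are exactly two cases. Either the polytopes have extended formulations of polynomial size, or their worst-case extension complexity is exponential in $n$ and linear optimization is strongly NP-hard. The case is decided by counting certain nodes of the automata. The dichotomy also holds without a ramp limit for a class of *slow* families, which includes min-up/min-down constraints. Under either hypothesis, it holds in the on/off and start-up variables alone if the automata are strongly connected and reduced. Without either hypothesis it fails: a four-node automaton has worst-case extension complexity $N^{\Theta(\log N)}$, where $N=nT$.

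---

A production unit with discrete operating points follows a sequence of states $s_1,\dots,s_T$ in $\{0,\dots,n\}$. Say that *level* $i$ is on at time $t$ when $s_t\ge i$. The unit is then a stack of $n$ two-state units, each of which can be on only if the one below it is on. Rottner [18] imposes min-up/min-down constraints on every level, and completely describes the resulting *no-spike polytope* when all minimum times are equal. Couplings with other constraints, in particular with restrictions on transitions, are left open there.

Minimum times are one operating rule among many. Others cap the number of starts, tolerate a few violations, sell production in blocks, or make costs depend on temperature and wear. For a two-state unit, such rules can be written as finite automata, so they have exact network flow formulations. For a stack of $n$ levels, the product automaton has exponential size. The question is which rules keep a compact exact formulation when one passes from two states to many.

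**Related work** The two-state min-up/min-down polytope is described in [10] and, with start-up variables, in [16]. Maximum times and interval-dependent start-ups are treated in [15]. Buchheim [4] gives formulations and a hardness result for a single binary control in continuous time. For ordered states, Dupin [6] studies minimum times with transitions between consecutive states. Artigues et al. [3] represent order constraints, ramping and a common minimum time by paths in a graph. These works each address particular rules. Automaton constraints on one sequence, and their flow formulation, come from [14, 5]. We know of no earlier classification for stacks.

The proofs use several known ideas. Planar graphs of small radius have small treewidth [17]. Dynamic programs over polygons with few corners appear in [2], and dynamic programs yield extended formulations [13]. The contrast between one and two pushdown stores, explained through treewidth in [12], motivates our criterion. The lower bounds rest on the correlation polytope [7, 9]. As in [1], we carry bits along rows and columns and read their products at the crossings.

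We attach two easily computed numbers $c_0(\Gamma)$ and $c_1(\Gamma)$ to a finite family $\Gamma$ of automata. They measure what a level that keeps cycling can remember during a long off-period and during a long on-period. The results are as follows.

- Under a fixed finite ramp limit, or if $\Gamma$ is slow, the polytopes with arc variables have polynomial extension complexity if and only if $\min(c_0,c_1)\le1$. Otherwise their worst-case extension complexity is exponential and optimization is strongly NP-hard (Theorem 4).
- For strongly connected reduced automata, under the same hypotheses, this criterion also classifies the polytopes in the variables $(x,u)$ of [18] (Theorem 4). In these variables, tolerating one spike per level already rules out a compact formulation (Proposition 2).
- Without either hypothesis, quasi-polynomial extension complexity occurs (Theorem 5).

Section 1 defines the polytopes and the criterion. Section 2 constructs the compact formulations. Section 3 proves the lower bounds and the dichotomy. Section 4 gives the quasi-polynomial example.

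## 1 The stacked polytope

We write $[\cdot]$ for the indicator of a statement, $\bar a=1-a$, and $a^j$ for the letter $a$ repeated $j$ times. The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities in an extended formulation of $P$.

### 1.1 Rules and schedules

**Definition 1.** A *rule* is a finite directed graph with arcs labelled 0 or 1, in which at most one arc of each label leaves each node. A word is *admitted* if it labels a walk. The rule is *reduced* if, for any two distinct nodes, some word can be read from exactly one of them.

Fix a finite family $\Gamma$ of rules, each with at most $m$ nodes, and a ramp limit $\rho\in\{1,2,\dots\}\cup\{\infty\}$. An *instance* consists of $n$, $T$ and a rule of $\Gamma$ for each level $i\in\{1,\dots,n\}$.

**Definition 2.** A *schedule* is a sequence $s\in\{0,\dots,n\}^T$ with $|s_t-s_{t-1}|\le\rho$, together with a walk $v^i_0,\dots,v^i_T$ in the rule of each level $i$, whose $t$-th label is $x^i_t=[s_t\ge i]$. Its start-up and arc variables are
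$$u^i_t=x^i_t(1-x^i_{t-1})\quad(t\ge2),\qquad z^i_t(v,a)=[v^i_{t-1}=v]\,[x^i_t=a].$$
The *stacked polytope* $\mathcal P$ is the convex hull of the vectors $(x,u,z)$ of all schedules. Its projection onto $(x,u)$ is denoted by $\mathcal P^{xu}$.

The variables $z$ express costs that depend on the node of the rule. Initial and final nodes are free. Prescribing them gives a face, so all upper bounds below also cover prescribed boundary conditions.

### 1.2 Rest nodes

**Definition 3.** A node is an *$a$-rest node* if it lies on a directed cycle, possibly a loop, whose arcs are all labelled $a$. A strong component is *two-sided* if it contains a 0-rest node and a 1-rest node, which may coincide. Let $c_a(A)$ be the number of $a$-rest nodes in the two-sided components of rule $A$, and let $c_a(\Gamma)=\max_{A\in\Gamma}c_a(A)$.

These numbers can be computed in linear time. Since rules are deterministic, every walk labelled $a^m$ ends at an $a$-rest node. Moreover, reading $a^{m!}$ from an $a$-rest node leads back to that node.

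**Definition 4.** The family $\Gamma$ is *slow* if there are integers $m_0,m_1\ge1$ such that, for every rule of $\Gamma$ and both letters $a$:

(i) every walk labelled $a^{m_a}$ ends at an $a$-rest node;

(ii) no word $\bar a\,a^j\,\bar a$ with $1\le j<m_a$ is admitted.

For example, take a min-up time $m_1=L$ and a min-down time $m_0=\ell$. The corresponding rule has nodes $(a,j)$ with $1\le j\le m_a$. Label $a$ leads from $(a,j)$ to $(a,\min(j+1,m_a))$, and label $\bar a$ leads from $(a,m_a)$ to $(\bar a,1)$. This rule is slow, and for $\rho=\infty$ its polytope $\mathcal P^{xu}$ is the no-spike polytope. Its product with any rule having at most $\min(L,\ell)$ nodes is also slow.

## 2 Compact extended formulations

We draw a schedule as a colouring of a grid, and cut the grid along curves whose colours have a short description.

### 2.1 Schedules as tilings

The grid has points $(h,t)$ with $0\le h\le n$ and $0\le t\le T$, where time runs horizontally. Cell $(i,t)$ is the unit square with upper right corner $(i,t)$. Number the nodes of each rule within $\{1,\dots,m\}$, and put $s_0=s_1$. For two states $p,p'$, define
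$$\kappa_h(p,p')=\begin{cases}1&\text{if }h\le\min(p,p'),\\ 0&\text{if }h>\max(p,p'),\\ (p,p')&\text{otherwise.}\end{cases}$$
A schedule colours the grid edges as follows.

- The vertical edge from $(i-1,t)$ to $(i,t)$ has colour $(v^i_t,x^i_t)$.
- The horizontal edge from $(h,t-1)$ to $(h,t)$ has colour $\kappa_h(s_{t-1},s_t)$.

A *tile* for cell $(i,t)$ is generated by two states with $|p-p'|\le\rho$, equal if $t=1$, and an arc $v\to v'$ labelled $[p'\ge i]$ in the rule of level $i$. Its left, right, bottom and top colours are
$$(v,[p\ge i]),\qquad(v',[p'\ge i]),\qquad\kappa_{i-1}(p,p'),\qquad\kappa_i(p,p').$$
The tile of cell $(i,t)$ determines $x^i_t$, $u^i_t$ and $z^i_t$.

**Lemma 1.** *An edge colouring comes from a schedule if and only if every cell carries a tile.*

*Proof.* Necessity is clear. For sufficiency, consider the horizontal edges of one column. The lowest has colour 1. Colour 1 forces colour 1 below it, and colour 0 forces colour 0 above it. A tile having a pair $(p,p')$ on a horizontal side is generated by that pair. Hence, if a pair occurs, the whole column is coloured by $\kappa_h(p,p')$. If none occurs, it is coloured by $\kappa_h(p,p)$ for some $p$.

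So column $t$ defines a pair $(p_t,p'_t)$ within the ramp limit. The top colour of a tile determines the bits on its left and right sides. Agreement on vertical edges therefore gives $p_{t+1}=p'_t$, and shows that the arcs in each row form a walk. Take $s_t=p'_t$. □

**Definition 5.** A *segment* is a horizontal or vertical path whose edges all have the same colour. The *depth* of a schedule is the least $r$ such that every grid point is joined to the border by a path made of at most $r$ segments.

We will use the following fact. If the word $x^i_{t'+1}\cdots x^i_t$ has $\nu$ changes of letter, then the horizontal path from $(i,t')$ to $(i,t)$ consists of at most $2\nu+2$ segments.

### 2.2 A formulation for schedules of bounded depth

**Lemma 2.** *A schedule of depth at most $r$ has a spanning forest of the grid, rooted at the border points, in which every path to a root consists of at most $2r$ segments.*

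*Proof.* Let $R_0$ be the set of border points. Perform $2r$ rounds, alternately horizontal and vertical. In round $j$, obtain $R_j$ by adding all points joined to $R_{j-1}$ by a segment in the current direction. Then $R_{2r}$ contains all points.

Each new point chooses a shortest such segment, and takes the next point on it as its parent. If the parent is also new, it chooses the remainder of the same segment. Indeed, a segment from the parent in the opposite direction would pass through the child, and would be longer. Thus a path to a root uses at most one segment per round. □

**Proposition 1.** *If all schedules of an instance have depth at most $r\ge1$, then $\mathcal P$ has an extended formulation of size $(2nTm)^{O(r)}$, which can be constructed within the same time bound.*

*Proof.* For a nonempty set $X$ of cells, let $\partial X$ be the set of edges between a cell in $X$ and a cell outside $X$. A *patch* is such a set $X$ with a colouring of $\partial X$ that makes $\partial X$ a union of at most $4r+1$ segments. The *full patch* contains all cells. There are $O(m+n^2)$ colours, and $\partial X$ determines $X$ up to complementation. So there are $(2nTm)^{O(r)}$ patches.

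A *split* of a patch $X$ consists of a cell $c\in X$, a tile for $c$, and at most four patches, its *parts*, which partition $X\setminus\{c\}$. The colourings of $X$, of the tile and of the parts must agree wherever two of them are defined. All splits can be listed in time $(2nTm)^{O(r)}$.

Split the full patch, then its parts, and so on until no part remains. Each cell receives one tile. By induction on $|X|$, the tiles inside a patch agree with each other and with its boundary colouring. By Lemma 1, the outcome is a schedule.

Conversely, take a schedule and its forest $H$ from Lemma 2. By planar duality, the non-border edges outside $H$ define a spanning tree on the cells. Root this tree at any cell. Let $X$ be the set of descendants of another cell, including that cell, and let $e$ be the grid edge separating it from its parent. Then $e\in\partial X\subseteq H\cup\{e\}$, and every interior point has even degree in $\partial X$. Hence $\partial X\setminus\{e\}$ is the symmetric difference of the root paths of the two ends of $e$. It consists of an initial piece of each path, so $X$ is a patch. Every cell has at most four children, and so the schedule is obtained by successive splits.

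Following [13], introduce a variable $\mu_\sigma\ge0$ for each split. For each patch $\pi$, impose
$$\sum_{\sigma\text{ a split of }\pi}\mu_\sigma=[\pi\text{ is full}]+\sum_{\sigma\text{ with part }\pi}\mu_\sigma.\tag{1}$$
Define the coordinates of cell $(i,t)$ as the sum, over splits with that cell, of $\mu_\sigma$ times the coordinates of the tile. Every schedule is the image of a 0/1 solution of (1).

Given any solution, start from the full patch and split each patch at random, with probabilities proportional to $\mu$. By (1) and induction on decreasing $|X|$, the expected number of uses of $\sigma$ is $\mu_\sigma$. The image of $\mu$ is therefore the mean of a random schedule, and lies in $\mathcal P$. □

### 2.3 Bounding the depth

In this subsection, either $\Gamma$ is slow or $\rho$ is finite. If $\Gamma$ is slow, take $m_0,m_1$ from Definition 4 and put $K=6$. Otherwise put $m_0=m_1=m$ and $K=2\rho m+2$. Property (i) holds in both cases.

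Call a time interval $(t',t]$ *plain* for level $i$ if $x^i_{t'+1}\cdots x^i_t$ does not contain both $0^{m_0}$ and $1^{m_1}$ as factors.

**Lemma 3.** *If $(t',t]$ is plain for level $i$, then $(i,t')$ and $(i,t)$ are joined by at most $K$ segments, or each is joined to the border by at most $K$ segments.*

*Proof.* Suppose that $\Gamma$ is slow and that $a^{m_a}$ is missing. By (ii), no run of $a$ lies between two letters $\bar a$. The word has at most two changes of letter, so six segments suffice.

Now consider the case of finite $\rho$. If $t-t'<m$, use single edges. Otherwise suppose that $1^m$ is missing. Every time in the interval is within $m-1$ steps of a time when level $i$ is off. Hence $s_\tau<i+\rho m$ throughout the interval. If $i+\rho m\ge n$, both points are within $\rho m$ edges of the top border. If not, go up $\rho m$ edges, follow the constant level $i+\rho m$ with two segments, and go down again. If $0^m$ is missing, argue in the same way with level $i-\rho m$. □

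**Lemma 4.** *Suppose that $c_0(\Gamma)\le1$ and that each rule has at most $\gamma$ strong components. Then every schedule has depth at most $(\gamma+1)(K+2)$, for a suitable numbering of the nodes.*

*Proof.* Each rule has at most one two-sided component, and that component has a single 0-rest node. Give this node the number 1 in every rule where it exists.

Start from an interior point $(i,t)$. Let $t'\le t$ be the last time at which level $i$ completes a factor $0^{m_0}$, with $t'=0$ if there is none. The interval $(t',t]$ is plain. By Lemma 3, $K$ segments lead to the border or to $(i,t')$ with $t'>0$.

All levels above $i$ also complete $0^{m_0}$ at time $t'$, so they are at 0-rest nodes. Those in a two-sided component give the colour $(1,0)$ to their vertical edge. If all of them do, one segment leads to the top. Otherwise two segments lead to $(j,t')$, where $j>i$ is the lowest level whose node is not in a two-sided component.

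A walk never returns to a strong component that it has left. So one of the walks $v^j_0,\dots,v^j_{t'}$ and $v^j_{t'},\dots,v^j_T$ meets no two-sided component. This walk consists of at most $\gamma$ subwalks, each inside one component, joined by single arcs. By (i), each subwalk gives a plain interval. Lemma 3 then leads to the border with at most $\gamma(K+1)$ further segments. □

**Theorem 1.** *Suppose that $\rho$ is finite or $\Gamma$ is slow, and that $\min(c_0(\Gamma),c_1(\Gamma))\le1$. Then $\mathcal P$ has an extended formulation that can be constructed in time polynomial in $n$ and $T$. For slow families its size is $(2nTm)^{O(\gamma)}$, with an absolute constant in the exponent.*

*Proof.* If $c_0(\Gamma)\le1$, combine Lemma 4 and Proposition 1. Otherwise replace $s_t$ by $n-s_t$, reverse the order of the levels and exchange the labels. This is an affine bijection of the polytopes, since shut-downs are given by $u^i_t+x^i_{t-1}-x^i_t$. It exchanges $c_0$ and $c_1$. □

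## 3 Exponential lower bounds

The correlation polytope is $\mathrm{COR}(k)=\operatorname{conv}\{bb^{\mathsf T}:b\in\{0,1\}^k\}$. Kaibel and Weltge [9] prove that $\operatorname{xc}(\mathrm{COR}(k))\ge1.5^k$.

Say that a 0/1 polytope *encodes* $\mathrm{COR}(k)$ if there are affine functions $\phi_1,\phi_2,\phi_3$ and an affine map $Y$, all with integer coefficients, such that:

- each $\phi_l$ is nonnegative on the face where the previous ones vanish;
- $Y$ maps the face where all three vanish onto $\mathrm{COR}(k)$.

In all our encodings, the coefficients are bounded by a polynomial in $nT$ and computable in time polynomial in $nT$.

**Lemma 5.** *If $P$ encodes $\mathrm{COR}(k)$ in this way, then $\operatorname{xc}(P)\ge1.5^k$. Moreover, Max-Cut on $k$ vertices reduces to linear optimization over $P$, with coefficients polynomial in $nT$ and $k$.*

*Proof.* Extension complexity does not increase under taking faces or affine images. The size of a cut is $f=\sum_{hj\in E}(Y_{hh}+Y_{jj}-2Y_{hj})$. Let $U\ge1$ bound $|f|$ and each $|\phi_l|$ on the unit cube, and put $M=4U$. Every vertex minimizing $M^3\phi_1+M^2\phi_2+M\phi_3-f$ lies in the final face and gives a maximum cut. □

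### 3.1 A face made of sweeps

The construction works for every $\rho\ge1$, including $\rho=\infty$. The system crosses all levels $k$ times, alternately upwards and downwards. Bits are stored in the timing of these crossings.

Put $a_j=j\bmod 2$, and let $\lambda$ be a positive multiple of $m!$. A *track* in a rule consists of nodes $q_0,\dots,q_k$ and words $\omega_1,\dots,\omega_k$ of length $\lambda$ with the following properties. Node $q_j$ is an $a_j$-rest node. Word $\omega_j$ starts with $a_{j-1}$, ends with $a_j$, and leads from $q_{j-1}$ to $q_j$.

**Levels.** Divide $n=gk$ levels into $k$ *bands* of $g\ge3$ consecutive levels. The lowest and highest levels of a band are its *guards*, and the others are its *carriers*. Each carrier is given a rule and two tracks $(q^\beta_j,\omega^\beta_j)$, for $\beta\in\{0,1\}$. The guards receive the rule and track 0 of one of the carriers.

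**Time.** There are $k$ *sweeps*, and sweep $j$ takes all levels from $a_{j-1}$ to $a_j$. The order of motion is bottom to top for odd $j$, and top to bottom for even $j$.

- A sweep consists of $\lambda$ idle steps followed by two halves.
- Each half contains two consecutive *windows* for each band, with the bands in the order of motion.
- Each window contains one *slot* of $\lambda$ steps for each level of its band, again in the order of motion.

Thus $T=k(4n+1)\lambda$. In each sweep a band has four windows, numbered $e=0,1,2,3$ in time order.

Let $F$ be the convex hull of the schedules satisfying the following conditions.

**(F1)** All levels are off at time 1 and have value $a_j$ at the end of sweep $j$. Also $x^i_t=x^i_{t-1}$, unless $t-1$ and $t$ lie in the same slot of level $i$.

**(F2)** At the last step of a window, all levels of its band have the same value. At the last step of the first half of a sweep, all $n$ levels have the same value.

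**(F3)** Consider the slot of carrier $i$ in window $e$ of sweep $j$. Then $x^i_t=x^{i-1}_t$ at the positions where $\omega_j^{e\bmod2}$ has a 1, and $x^i_t=x^{i+1}_t$ at the other positions.

Each condition says that some functions among $x^i_t$, $1-x^i_t$, $x^i_t-x^{i+1}_t$ and $2u^i_t+x^i_{t-1}-x^i_t$ vanish. These functions are nonnegative on $\mathcal P$. Their sum $\phi_1$ involves only $(x,u)$ and defines $F$ as a face.

**Lemma 6.** *For each schedule in $F$, each band $h$ and each sweep $j$, there is a window*
$$e_{hj}=2d_j+b_{hj},\qquad d_j,b_{hj}\in\{0,1\},$$
*where $d_j$ does not depend on $h$, with the following property. Every carrier of the band reads $\omega_j^{b_{hj}}$ in its slot of that window. Within the sweep, it has value $a_{j-1}$ before this slot and $a_j$ after it. Each indicator $[e_{hj}=e]$ is an affine function of $x$ on $F$.*

*Proof.* Suppose that $j$ is odd; the even case is symmetric. Let $y_0=0$, and let $y_{e+1}$ be the common value of the band at the end of window $e$. By (F1), the band enters window $e$ with value $y_e$, and $y_4=1$.

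During the slot of a carrier in window $e$, its lower neighbour has value $y_{e+1}$ and its upper neighbour has value $y_e$. Hence $y_{e+1}\ge y_e$, and exactly one window has $y_{e+1}-y_e=1$. Call it $e_{hj}$, so that $[e_{hj}=e]=y_{e+1}-y_e$.

By (F3), the carrier reads the prescribed word in this window and is constant in the other three. By (F2), the value $y_2$ is the same for all bands, so $d_j$ does not depend on $h$. □

For $b\in\{0,1\}^k$, define a schedule $S(b)$ as follows. The carriers of band $h$ follow their track $b_h$, and the guards follow their own track. In sweep $j$, each level of band $h$ reads its word in window $2b_j+b_h$ and is otherwise constant.

All waiting times are multiples of $m!$ and are spent at rest nodes, so the walks exist. Levels move one at a time in the order of motion, so they are nested and $|s_t-s_{t-1}|\le1$. Conditions (F1)–(F3) hold, and hence $S(b)\in F$.

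**Lemma 7.** *Let $\phi_2$ be an affine function with integer coefficients that is nonnegative on $F$ and vanishes at every $S(b)$. Suppose that $\phi_2=0$ forces $b_{h1}=\dots=b_{hk}$ for every $h$. Then $\mathcal P$ encodes $\mathrm{COR}(k)$. If $\phi_2$ involves only $(x,u)$, then so does $\mathcal P^{xu}$.*

*Proof.* Write $b_h$ for the common value. The function $\phi_3=\sum_h\big([e_{hh}=1]+[e_{hh}=2]\big)$ is nonnegative on $F$, and vanishes exactly when $d_h=b_h$ for all $h$. On the resulting face, $Y_{hj}=[e_{hj}=3]$ equals $b_hb_j$. The schedule $S(b)$ lies in this face for every $b$. □

### 3.2 Lower bound with arc variables

**Lemma 8.** *Let $q$ be an $a$-rest node in a two-sided component. For every sufficiently large multiple $\lambda$ of $m!$, independently of $k$, there is a track with $q_j=q$ whenever $a_j=a$.*

*Proof.* Take a closed walk from $q$ that visits a $\bar a$-rest node and reads $\bar a^{m!}$ there. Repeat this closed walk $m!$ times. Cut it during the first of these readings, at a position divisible by $m!$. This gives a $\bar a$-rest node $q'$, and walks from $q$ to $q'$ and back whose lengths are multiples of $m!$.

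Prefix each walk by $m!$ steps around its initial rest cycle. Extend it around its final rest cycle until its length is $\lambda$. Use the two walks alternately. □

**Theorem 2.** *Suppose that $c_0(\Gamma)\ge2$ and $c_1(\Gamma)\ge2$, and let $\rho$ be arbitrary. For every $k$ there is an instance with $n=4k$, $T=O(k^2)$ and $\operatorname{xc}(\mathcal P)\ge1.5^k$. Linear optimization over $\mathcal P$ is strongly NP-hard.*

*Proof.* Give each band two carriers, one for each letter $a$. The carrier for $a$ has a rule with $c_a\ge2$. Its tracks come from Lemma 8, applied to two distinct $a$-rest nodes. Hence, for every $j$, one of the carriers has $q^0_j\ne q^1_j$.

Consider a schedule in $F$, a carrier $i$ of band $h$, and a sweep $j$. Let $p^i_j$ be the node of the carrier at the end of the idle steps of this sweep. It is an $a_{j-1}$-rest node, since $\lambda\ge m$. Let $t_e$ be the first step of window $e$.

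If $e_{hj}\ge e$, the carrier is at $p^i_j$ again at time $t_e-1$, and reads $a_{j-1}$ at time $t_e$. If $e_{hj}<e$, it reads $a_j$ at time $t_e$. Therefore
$$z^i_{t_e}(v,a_{j-1})=[p^i_j=v]\,[e_{hj}\ge e].$$
Taking differences shows that $[p^i_j=v]\,[b_{hj}=\beta]$ is linear on $F$. So the function
$$\phi_2=\sum_{h,j}\ \sum_{i\text{ a carrier of band }h}\big[p^i_j\ne q^{\,b_{hj}}_{j-1}\big]$$
is affine and nonnegative on $F$, where $q$ refers to the tracks of carrier $i$. It vanishes at every $S(b)$.

Suppose that $\phi_2=0$ and $j<k$. Each carrier follows track $b_{hj}$ in sweep $j$, so $p^i_{j+1}=q_j^{\,b_{hj}}$. We also have $p^i_{j+1}=q_j^{\,b_{h,j+1}}$. The carrier with $q^0_j\ne q^1_j$ gives $b_{hj}=b_{h,j+1}$. Lemmas 7 and 5 complete the proof. □

### 3.3 Lower bounds in the variables $(x,u)$

**Theorem 3.** *If, in addition, all rules of $\Gamma$ are strongly connected and reduced, then Theorem 2 holds for $\mathcal P^{xu}$.*

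*Proof.* A reduced rule admits a *synchronizing* word, that is, a word whose walks all end at the same node (see [11, Section 3.3]). Indeed, take an admitted word with the fewest end nodes. If it had two, appending a word readable from only one of them would give an admitted word with fewer.

For the carrier associated with $a$, name the two $a$-rest nodes $q^0,q^1$ so that some word $\delta$ can be read from $q^1$ but not from $q^0$. By strong connectivity, the closed walks in Lemma 8 can be chosen with two further properties. The walk from $q^1$ starts by reading $\delta$. Both walks read a synchronizing word after reading $\bar a^{m!}$.

Take a schedule in $F$, a band $h$ and an index $1\le j<k$. Consider the carrier associated with $a=a_j$. Its word $\omega_j^{b_{hj}}$ contains a synchronizing word, so it leads to $q^{b_{hj}}$ from any node where it can be read. Its word $\omega^1_{j+1}$ starts with $a^{m!}\delta$, which cannot be read from $q^0$.

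Hence $(b_{hj},b_{h,j+1})\ne(0,1)$, and $b_{h1}\ge\dots\ge b_{hk}$ on $F$. Apply Lemmas 7 and 5 with $\phi_2=\sum_h(b_{h1}-b_{hk})$, which involves only $x$. □

The same face handles a natural rule that is not strongly connected: a min-up time of 2 that each level may violate once.

**Proposition 2.** *Suppose that each level admits exactly the words with at most one factor $010$, and let $\rho$ be arbitrary. For $k\ge2$ there is an instance with $n=k(k+1)$, $T=O(k^3)$ and $\operatorname{xc}(\mathcal P^{xu})\ge1.5^k$. Linear optimization over $\mathcal P^{xu}$ is strongly NP-hard.*

*Proof.* Use the rule that records whether the violation has been used, and whether the level is off, has just started, or has been on longer. A change from $a$ to $\bar a$ can use the word $a^{\lambda/2}\bar a^{\lambda/2}$, which has no factor $010$. It can also use $a^{\lambda/2}\,010\,\bar a^{\lambda/2-3}$, which has one.

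Give each band $k-1$ carriers. For carrier $j$, track 0 uses the second kind of word in sweep $j$ only, and track 1 uses it in sweep $j+1$ only. Then $(b_{hj},b_{h,j+1})=(0,1)$ is infeasible, and we conclude as in Theorem 3. □

### 3.4 The dichotomy

**Theorem 4.** *Fix a finite family $\Gamma$ of rules and a ramp limit $\rho$. Suppose that $\rho$ is finite or that $\Gamma$ is slow.*

1. *If $\min(c_0(\Gamma),c_1(\Gamma))\le1$, the stacked polytopes have extended formulations of polynomial size, and linear optimization over them takes polynomial time.*
2. *Otherwise, there are instances with $T=O(n^2)$ and extension complexity $2^{\Theta(n)}$, and linear optimization is strongly NP-hard.*

*If all rules are strongly connected and reduced, both statements also hold for $\mathcal P^{xu}$.*

*Proof.* Combine Theorems 1, 2 and 3. The upper bound in the second case is the flow formulation of the product network, which has at most $(n+1)m^n$ nodes per time step. □

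Merging nodes from which the same words can be read preserves strong connectivity and does not change $\mathcal P^{xu}$. Under a finite ramp limit, Theorem 4 therefore classifies $\mathcal P^{xu}$ for all strongly connected rules.

The table gives examples, for fixed parameters and finite $\rho$. Conditions on durations concern periods that begin and end inside the horizon.

| Rule on each level | $(c_0,c_1)$ | Compact formulation |
|---|---|---|
| Constraints and costs depending on the last $W$ steps | both at most 1 | yes |
| At most a given number of starts, with any further rule | $(0,0)$ | yes |
| Costs depending on a bounded temperature counter that rises when on and falls when off | $(1,1)$ | yes |
| Even on-periods | $(1,2)$ | yes |
| Even off-periods | $(2,1)$ | yes |
| Even on-periods on some levels, even off-periods on others | $(2,2)$ | no, even in $(x,u)$ |
| Even on-periods and even off-periods | $(2,2)$ | no, even in $(x,u)$ |
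| Min-up time 2, with one violation allowed | $(2,2)$ | no, even in $(x,u)$ |

## 4 A stacked polytope of quasi-polynomial extension complexity

In this section $\rho=\infty$, and every level has the same rule $B$. Its node set is $(\mathbb Z/2\mathbb Z)^2$, and its arcs are
$$(\alpha,\beta)\xrightarrow{\,1\,}(\alpha+1,\beta+1),\qquad(\alpha,\beta)\xrightarrow{\,0\,}(0,\alpha+1).$$
Every word can be read from every node. If $t_1<t_2$ are the last two off-times of a level up to time $t$, then its node is
$$v_t=(t-t_2,\ t-t_1)\bmod 2.\tag{2}$$
The first coordinate is correct as soon as there has been one off-time. Since $c_0(B)=1$, any fixed finite ramp limit would give a compact formulation.

### 4.1 Upper bound

**Lemma 9.** *Every schedule for rule $B$ has depth $O(\log 2T)$.*

*Proof.* Call $(i,t_2)$ an *anchor of gap $t_2-t_1$* if $t_1<t_2$ are consecutive off-times of level $i$. From any point, moving left with $O(1)$ segments leads to an anchor or to the border.

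Take such an anchor. Let $j>i$ be the lowest level that is off at some time strictly between $t_1$ and $t_2$. By (2), the levels from $i$ to $j-1$ give the same colour to their vertical edges at time $t_2$. So one segment leads to $(j-1,t_2)$, or to the top if $j$ does not exist.

Level $j$ has consecutive off-times $t'_1<t'_2$ in $[t_1,t_2]$ with $t'_2-t'_1\le(t_2-t_1)/2$. The word of level $j-1$ on $(t'_2,t_2]$ has at most one change of letter. Four horizontal segments and one vertical edge therefore lead to the anchor $(j,t'_2)$. Thus six segments at least halve the gap. □

### 4.2 Lower bound

We store $k$ numbers of $k$ bits each in the heights of brief drops of the state. A drop disturbs all levels above it, so higher levels must have their numbers rewritten more often.

**Lemma 10.** *For every $k\ge2$, some instance for rule $B$ with $nT=2^{O(k)}$ has a stacked polytope that encodes $\mathrm{COR}(k^2)$.*

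*Proof.* Put $Q=2^k$, $o_j=1+(j-1)(Q-1)$ and $n=o_{k+1}$. For $1\le j\le k$, *register* $j$ consists of the levels $o_j+1,\dots,o_j+Q-1$. Level 1 belongs to no register.

*Events.* Let $\Pi_{k+1}$ be the empty sequence and $\Pi_j=\Pi_{j+1}\,j\,\Pi_{j+1}$. A *round* is a sequence of $2^k$ events with types $0\,\Pi_1$, and the horizon consists of successive rounds. For each $j\ge1$, the events of type at most $j$ alternate between a type smaller than $j$ and type $j$, starting with the former.

Each event occupies four time steps, and its *date* is one of the first two. For type $j\ge1$, choose the date with parity opposite to that of the latest event of smaller type. For type 0, choose it with parity opposite to that of the previous event of type 0. The first event has date 1.

*First face.* Impose $s_t=n$ at all times, with two exceptions.

- At the date $\tau$ of an event of type $j\ge1$, allow $s_\tau=o_j+y$ with $0\le y<Q$. Call $y$ the *value* of the event.
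- For an event of type 0, require $(s_\tau,s_{\tau+2})\in\{(0,n),(n,0)\}$. The first event is fixed to $(0,n)$.

These conditions define a face $F_1$. Indeed, each $[s_t=p]$ is a nonnegative affine function of $x$, so $s_t$ can be restricted to any set. It remains to couple $s_\tau$ and $s_{\tau+2}$ in the later events of type 0. Level 1 is off only during events of type 0. If the previous such event has the required form, then by (2) the node of level 1 at time $\tau+1$ has $\alpha=[s_\tau=0]$. By induction, it suffices to forbid for level 1, at time $\tau+2$, the arcs whose label differs from $\alpha$.

*Reading the past.* Let $i$ be a level of register $j$, and let $\tau$ be the date of an event of type $j$. Let $\tau'$ be the date of the next event of smaller type, or of the next event of type $j$. We claim that every function of $(x^i_\tau,x^i_{\tau'})$ is linear on $F_1$.

Each event of type smaller than $j$ gives level $i$ exactly one off-time, which has the parity of its date. Events of larger type give it none. So the last off-time up to $\tau$ has the parity of $\tau$ exactly when $x^i_\tau=0$. Strictly between $\tau$ and $\tau'$ there is no off-time for the first choice of $\tau'$, and exactly one for the second. By (2), the node $v^i_{\tau'-1}$ determines $x^i_\tau$. Hence the variables $z^i_{\tau'}$ express every function of the pair, as claimed.

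*Permuting values.* Consider consecutive events of type $j\ge1$, with values $y$ and $y'$. By the claim, requiring a level of register $j$ to agree at the two dates defines a face of $F_1$. Requiring this for all levels of the register gives $y'=y$.

Requiring it for all levels except $o_j+h$, where $1\le h<Q$, gives $y'=y$ or $\{y,y'\}=\{h-1,h\}$. On that face, the function
$$[y\in\{h-1,h\}]-[y\ne y']$$
is affine and nonnegative. It vanishes exactly when $y'$ is the image of $y$ under the transposition of $h-1$ and $h$. Therefore $Q^2$ rounds suffice to apply any prescribed permutation to each register.

*Reading products.* The first values of the $k$ registers have $k^2$ binary digits in total. A product of digits from one register is a function of a single $s_\tau$, so it is affine in $x$.

For each pair of digits from different registers $j$ and $j'$, spend $Q^2$ rounds on permutations. Choose them so that the last value of each of these two registers is at least $Q/2$ exactly when its chosen digit is 1. The two digits are then the values of levels $o_j+Q/2$ and $o_{j'}+Q/2$ at those last events.

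At the date of the next event of type 0, all levels share a value $d$. By the claim, requiring $d$ to equal the first digit defines a face of $F_1$, and the product of $d$ with the second digit is linear. This gives the required product.

Let $\phi_1$ define $F_1$. Let $\phi_2$ collect the agreement conditions, including those on $d$, and let $\phi_3$ collect the transposition conditions. Every choice of the $k^2$ digits extends to a schedule in the final face, because $B$ admits all words. We used $O(k^4Q^2)$ rounds, so $nT=2^{O(k)}$. □

**Theorem 5.** *For the four-node rule $B$ and $\rho=\infty$, the largest extension complexity of a stacked polytope with $nT\le N$ is $N^{\Theta(\log N)}$.*

*Proof.* The upper bound follows from Lemma 9 and Proposition 1. For the lower bound, apply Lemmas 10 and 5 with $k=\Theta(\log N)$. □

**Corollary 1.** *Assume the Exponential Time Hypothesis. Then linear optimization over these polytopes is neither solvable in polynomial time nor NP-hard.*

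*Proof.* Under this hypothesis, Max-Cut on $p$ vertices cannot be solved in time $2^{o(p)}$, by sparsification [8] and the standard linear-size reductions. A polynomial algorithm would solve it in time $2^{O(\sqrt p)}$, by Lemmas 10 and 5. NP-hardness would give a quasi-polynomial algorithm for 3-SAT, by Lemma 9 and Proposition 1. □

## 5 Conclusion and perspectives

Under a fixed finite ramp limit, or for slow families, the stacked polytope is compact exactly when cycling levels keep no memory through long off-periods, or none through long on-periods. Min-up/min-down constraints keep none through either. One tolerated spike per level gives memory through both, and no compact formulation remains.

Three questions are left open. First, the formulations of Section 2 have high polynomial degree, and explicit inequalities like those of [18] would be needed for computation. Second, the criterion does not classify $\mathcal P^{xu}$ for rules that are not strongly connected. Third, rules that are not slow remain unclassified when there is no ramp limit. Theorem 5 shows that such a classification must have at least three cases.
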